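\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Non-expansive DCFNets: Deformation Stability with a\\ Sharp $K^{3/5}$ Dependence on the Number of Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DCFNet is a convolutional network whose filters are combinations of $K$ fixed bases. Its known deformation stability bound grows linearly with the depth $L$, and requires a condition on the coefficients that forces the network to contract all distances by a factor $2^{-L}$. In this paper we remove that condition. For Fourier-Bessel bases, we prove stability assuming only that each convolution has operator norm at most one. The worst-case relative error is of exact order $\min\{1,K^{3/5}(L\eps+t)\}$, where $\eps$ bounds the gradient of the deformation and $t$ bounds the displacement relative to the last filter scale. For ReLU networks with a bounded number of layers per scale, the factor $L$ disappears. The stability constant is then independent of depth and width, and $K^{3/5}$ is still its sharp order. Sine bases on a square achieve $K^{1/2}$ instead, which no choice of bases can improve.
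\end{abstract}

\section{Introduction}

A useful image representation should change little when the image is slightly warped. In a Convolutional Neural Network (CNN), this depends on the regularity of the filters. The Decomposed Convolutional Filters network (DCFNet) of Qiu, Cheng, Calderbank and Sapiro \cite{dcf} promotes regularity by expanding each filter in the first $K$ Fourier-Bessel (FB) bases. Their main result \cite[Theorem 3.8]{dcf} is the bound
\begin{equation}\label{eq:old}
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\le\big(8L|\nabla\tau|_\infty+2\cdot2^{-j_L}|\tau|_\infty\big)\|x\|,
\end{equation}
where $D_\tau x(u)=x(u-\tau(u))$ and $2^{j_L}$ is the radius of the last filters.

The truncation $K$ plays no part in \eqref{eq:old}. The regularity comes from a hypothesis, called (A2'), on weighted norms of the coefficients summed over channels. This hypothesis ignores cancellation between channels, and it makes the whole network $2^{-L}$-Lipschitz (Corollary \ref{cor:old}). A deep network that satisfies it is therefore insensitive to every change of its input.

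This paper shows that truncation alone supplies the regularity. We assume only that each convolution is non-expansive on $L^2$, and prove (Theorem \ref{thm:main})
\[
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\le\mu_K^{3/5}\big(8L_*|\nabla\tau|_\infty+2\cdot2^{-j_L}|\tau|_\infty\big)\|x\|.
\]
Here $\mu_K\asymp K$ is the $K$-th Dirichlet eigenvalue of the disk. For every non-expansive activation one can take $L_*=L$. For ReLU one can take $L_*=\min\{L,Cn^3\}$, where $n$ is the largest number of layers sharing a scale. The underlying estimates hold for general CNNs (Propositions \ref{prop:general}, \ref{prop:depth}), and under (A2') they imply \eqref{eq:old} with an additional factor $2^{1-L}$.

The first $K$ FB bases oscillate at frequencies up to about $K^{1/2}$, so one might expect the exponent $1/2$. We show that $3/5$ is the correct one (Theorem \ref{thm:lower}). A filter concentrated along an arc of the boundary circle can have its largest response at a frequency of order $K^{3/5}$.

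\subsection{Related works}

{\bf Stability from the architecture}.
Mallat \cite{mallat} introduced this notion of stability and the use of commutators to prove it. Bietti and Mairal \cite{bm} proved a bound linear in depth for networks with Gaussian pooling after each layer. Their version for generic CNNs involves spectral norms of the maps acting on individual patches, whereas we use the norm of the full convolution and add no smoothing. The bound \eqref{eq:old} has been extended to rotation- and scale-equivariant networks \cite{rot,scale,rst}, under analogues of (A2'). Getter and Trapasso \cite{gt} found sharp Sobolev thresholds for the stability of wave-packet scattering. As they do, we work with commutators against transport vector fields.

{\bf Non-expansive networks}.
Operator norms of filter banks control the Lipschitz constant of a network, and this gives deformation bounds for inputs that are already regular, such as band-limited ones \cite{wb,bsz}. Our bounds hold for all $L^2$ inputs. The operator norm of a convolutional layer can be computed and constrained in training \cite{sgl}. That monotone non-expansive activations are firmly non-expansive is exploited in \cite{cp}. We use this property to remove the depth, together with the subtraction of a paraproduct, an idea from the $T(1)$ theorem \cite{dj}.

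\section{Networks with Decomposed Filters}

\subsection{Notations}

We use the continuous model of \cite{dcf}. The space $\R^M$ carries the inner product $y\cdot y'=\frac1M\sum_\lambda y_\lambda y'_\lambda$ when it indexes channels, and $|\cdot|$ denotes the induced vector and operator norms. A signal $x:\R^2\to\R^M$ has norm $\|x\|^2=\int|x(u)|^2du$. This is the norm of \cite{dcf} up to a factor common to all layers. The network is
\[
x^{(0)}=x,\qquad x^{(l)}=\sigma\big(T_lx^{(l-1)}+b^{(l)}\big),\qquad T_ly=W^{(l)}*y,\qquad 1\le l\le L.
\]
The filter $W^{(l)}$ is an $M_l\times M_{l-1}$ matrix of functions in the Sobolev space $W^{1,1}(\R^2)$, supported in the disk of radius $r_l=2^{j_l}$ about the origin. Pooling is modeled by the growth of the integers $j_1\le\dots\le j_L$. We let $n$ be the largest number of layers with the same $j_l$, so that $r_{l+n}\ge2r_l$.

We write $\widehat W(\xi)=\int W(u)e^{-i\xi\cdot u}du$. The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

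\subsection{Truncated expansion}

Let $\psi_1,\psi_2,\dots$ be the real FB bases. These are the Dirichlet eigenfunctions of the unit disk, extended by zero, with $\|\psi_k\|_2^2=\pi$, $\psi_1\ge0$, and eigenvalues $5.78\approx\mu_1<\mu_2\le\cdots$. By Weyl's law, $\mu_K\asymp K$. In a DCFNet with $K$ FB bases,
\[
W^{(l)}_{\lambda',\lambda}(u)=\sum_{k=1}^K(a^{(l)}_{\lambda',\lambda})_k\,r_l^{-2}\psi_k(u/r_l).
\]
With $\|a\|_{FB}^2=\sum_k\mu_ka_k^2$, the hypothesis (A2') of \cite{dcf} is that, for all $l$,
\[
A_l:=\pi\max\Big\{\sup_\lambda\sum_{\lambda'}\|a^{(l)}_{\lambda',\lambda}\|_{FB},\ \sup_{\lambda'}\frac{M_{l-1}}{M_l}\sum_\lambda\|a^{(l)}_{\lambda',\lambda}\|_{FB}\Big\}\le1.
\]

\section{Stability of the Representation}

We first bound the deformation error of a general CNN by two operator norms per layer. We then show that, in a DCFNet, the first norm controls the second. The longer proofs are in Appendix \ref{app}.

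\subsection{General CNNs}

As in \cite{dcf}, we assume
\begin{itemize}
\item[] {\bf (A0)} $\tau:\R^2\to\R^2$ is $C^2$ and $|\nabla\tau|_\infty:=\sup_u\|\nabla\tau(u)\|<\frac15$.
\item[] {\bf (A1)} $\sigma:\R\to\R$ is non-expansive.
\end{itemize}
The two norms are
\[
\beta_l=\|T_l\|=\sup_\xi|\widehat W^{(l)}(\xi)|,\qquad
\gamma_l=r_l\|\nabla T_l\|=r_l\sup_\xi|\xi|\,|\widehat W^{(l)}(\xi)|.
\]
They control the commutator of a layer with an infinitesimal deformation, without any absolute value being placed on the filter.

\begin{lemma}\label{lem:comm}
Let $V$ be a $C^1$ vector field with bounded gradient, and $X=V\cdot\nabla$. Then
\[
\|[X,T_l]y\|\le2|\nabla V|_\infty\min\big\{(\beta_l+\gamma_l)\|y\|,\ \beta_lr_l\|\nabla y\|\big\}.
\]
The same holds with the adjoint $T_l^*$ in place of $T_l$.
\end{lemma}

Adding up the layers gives the following bounds.

\begin{proposition}\label{prop:general}
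In a CNN, under (A0), (A1),
\begin{align}
\|D_\tau x^{(L)}[x]-x^{(L)}[D_\tau x]\|&\le3|\nabla\tau|_\infty\sum_{l=1}^L(\beta_l+\gamma_l)\prod_{k\ne l}\beta_k\ \|x\|,\label{eq:equiv}\\
\|D_\tau x^{(L)}[x]-x^{(L)}[x]\|&\le\tfrac98\,2^{-j_L}|\tau|_\infty\,\gamma_L\prod_{k<L}\beta_k\ \|x\|.\label{eq:transl}
\end{align}
\end{proposition}

The only assumption we make on the size of the weights is
\begin{itemize}
\item[] {\bf (A2*)} For all $l$, $\beta_l\le1$.
\end{itemize}
For monotone activations, the errors made at different scales then have a bounded sum.

\begin{proposition}\label{prop:depth}
In a CNN, under (A0), (A1), (A2*), suppose that $\sigma$ is nondecreasing and $\gamma_l\le\Gamma$ for all $l$, where $\Gamma\ge1$. Then
\[
\|D_\tau x^{(L)}[x]-x^{(L)}[D_\tau x]\|\le Cn^3\,\Gamma\,|\nabla\tau|_\infty\|x\|.
\]
\end{proposition}

A monotone activation cannot alter a signal without taking energy from it. Hence, in both the forward and the backward pass, the energy present at the scale of a layer is controlled by the energy lost at nearby scales. The proof pairs these two estimates.

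\subsection{Fourier-Bessel bases}

Proposition \ref{prop:general} contains \eqref{eq:old}.

\begin{corollary}\label{cor:old}
In a DCFNet with FB bases, (A2') implies $\beta_l\le\frac12$ and $\gamma_l\le1$. Hence, under (A0), (A1), (A2'), the network is $2^{-L}$-Lipschitz and
\[
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\le2^{1-L}\big(\tfrac92L|\nabla\tau|_\infty+\tfrac98\,2^{-j_L}|\tau|_\infty\big)\|x\|.
\]
\end{corollary}
\begin{proof}
For $w=\sum a_k\psi_k$, Cauchy-Schwarz gives $\|\nabla w\|_1\le\pi\|a\|_{FB}$ and $\|w\|_1\le\pi\mu_1^{-1/2}\|a\|_{FB}$. Schur's test, applied to the matrix $\widehat W^{(l)}(\xi)$, gives $\gamma_l\le A_l$ and $\beta_l\le\mu_1^{-1/2}A_l\le A_l/2$. Now add \eqref{eq:equiv} and \eqref{eq:transl}.
\end{proof}

Conversely, (A2*) gives no bound on $A_l$, even when $K=1$. If the filter is an $M\times M$ orthogonal Hadamard matrix times $\psi_1/\|\psi_1\|_1$, then $\beta_l=1$ and $A_l\asymp\sqrt M$. It does bound $\gamma_l$, by the following inequality of Bernstein type.

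\begin{proposition}\label{prop:bern}
In a DCFNet with $K$ FB bases, $\gamma_l\le\frac74\mu_K^{3/5}\beta_l$, for all widths and all coefficients.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
In a DCFNet with $K$ FB bases, under (A0), (A1), (A2*), every $x\in L^2$ satisfies
\[
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\le\mu_K^{3/5}\big(8L_*|\nabla\tau|_\infty+2\cdot2^{-j_L}|\tau|_\infty\big)\|x\|
\]
with $L_*=L$. If $\sigma$ is nondecreasing, as ReLU is, the bound holds with $L_*=\min\{L,Cn^3\}$.
\end{theorem}
\begin{proof}
Put $\Gamma=\frac74\mu_K^{3/5}$. Since $\mu_K^{3/5}\ge2$, we have $3(1+\Gamma)\le8\mu_K^{3/5}$ and $\frac98\Gamma\le2\mu_K^{3/5}$. Combine Propositions \ref{prop:general}, \ref{prop:depth} and \ref{prop:bern}.
\end{proof}

\section{Sharpness}

\subsection{Lower bounds for FB bases}

The lower bounds use a filter whose largest response is at a very high frequency, and whose phase is not stationary there.

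\begin{lemma}\label{lem:ext}
For every $K\ge3$ there are a complex linear combination $w$ of $\psi_1,\dots,\psi_K$, a unit vector $e$ and a frequency $\xi_*=z_*e$ such that
\[
\sup_\xi|\widehat w(\xi)|=\widehat w(\xi_*)=1,\qquad z_*\ge cK^{3/5},\qquad|\partial_e\widehat w(\xi_*)|\ge c.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $K\ge3$, and fix scales $j_1\le\dots\le j_L$ with $j_1=\dots=j_\nu$. In each case below there are a four-channel ReLU DCFNet with these scales and $K$ FB bases, satisfying (A2*), a compactly supported input $x\ne0$, and a smooth $\tau$ with the stated properties.

(a) For $0<\eps<\frac15$: $|\nabla\tau|_\infty\le\eps$, $|\tau|_\infty\le\nu2^{j_1}\eps$, and
\[
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\ge c\min\{1,\nu K^{3/5}\eps\}\|x\|.
\]

(b) For $\nu=L$ and $t>0$: $\tau$ is constant, $2^{-j_L}|\tau|\le t$, and
\[
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\ge c\min\{1,K^{3/5}t\}\|x\|.
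\]
\end{theorem}

In (a), the quantity $2^{-j_L}|\tau|_\infty$ is negligible when $j_L-j_1$ is large. So, for deep ReLU networks with $n$ layers per scale, the best coefficient of $|\nabla\tau|_\infty$ in Theorem \ref{thm:main} lies between $cnK^{3/5}$ and $Cn^3K^{3/5}$. When the scales are unrestricted, the bounds match in all parameters.

\begin{corollary}
Let $L\ge2$, $K\ge3$, $0<\eps<\frac15$ and $t>0$. Take the supremum over depth-$L$ DCFNets with $K$ FB bases satisfying (A1), (A2*), over $x\neq0$, and over $\tau\in C^2$ with $|\nabla\tau|_\infty\le\eps$ and $2^{-j_L}|\tau|_\infty\le t$. Then
\[
\sup\frac{\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|}{\|x\|}\asymp\min\{1,K^{3/5}(L\eps+t)\}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:main}, and from non-expansiveness together with $\|x-D_\tau x\|\le\frac94\|x\|$. For the lower bound, use (b), and (a) with $\nu=L-1$ and $j_L$ large.
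\end{proof}

\subsection{Other bases}

Propositions \ref{prop:general} and \ref{prop:depth} see the bases only through $\gamma_l$. The sine bases on a square, which are used in \cite{scale}, are optimal in this respect.

\begin{proposition}\label{prop:other}
(a) For the $K=k^2$ tensor products of the first $k$ Dirichlet sine functions on the square inscribed in the unit disk, $\gamma_l\le C\sqrt K\beta_l$. Hence Theorem \ref{thm:main} holds with $C\sqrt K$ in place of $\mu_K^{3/5}$.

(b) For any $K\ge10$ linearly independent bases supported in the unit disk, some two-channel layer has $\beta_l=1$ and $\gamma_l\ge c\sqrt K$. Theorem \ref{thm:lower}(b) holds for these bases with $\sqrt K$ in place of $K^{3/5}$.
\end{proposition}

\section{Conclusion and Discussion}

A non-expansive DCFNet is stable to deformations because its filters are truncated, and no further condition on the coefficients is needed. With $K$ FB bases the constant is of order $K^{3/5}$. For ReLU networks that pool at bounded intervals, it depends on neither depth nor width.

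We have not determined the optimal power of $n$, which lies between $1$ and $3$, nor whether monotonicity is needed in Proposition \ref{prop:depth}. The translation term is shown to be sharp only for networks with a single scale. As in \cite{dcf}, the model is continuous and does not describe aliasing caused by subsampling.

\appendix
\section{Proofs}\label{app}

We repeatedly use Bernstein's inequality \cite[Ch.~11]{boas}: if $h$ is the Fourier transform of a finite measure on $[-a,a]$, then $\sup_\R|h'|\le a\sup_\R|h|$.

\subsection{Proofs of Lemma \ref{lem:comm} and Proposition \ref{prop:general}}

\begin{proof}[Proof of Lemma \ref{lem:comm}]
We begin with a standard use of Bernstein's inequality. Let $T$ be convolution with an integrable kernel supported in $|u|\le r$, and let $f$ be real and Lipschitz. For $y,g\in L^2$, the function $h(s)=\langle e^{isf}Te^{-isf}y,g\rangle$ is bounded by $\|T\|\|y\|\|g\|$. It is an absolutely convergent superposition of the exponentials $e^{is(f(u)-f(v))}$ with $|u-v|\le r$. Estimating $h'(0)$ gives
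\[
\|[f,T]\|\le r\operatorname{Lip}(f)\|T\|.
\]
Apply this to $T_l$ and to $\partial_iT_l$ in the identities
\[
[X,T_l]=\sum_{i=1}^2[V_i,T_l]\partial_i=\sum_{i=1}^2[V_i,\partial_iT_l]+T_l\operatorname{div}V,
\]
and use $|\operatorname{div}V|\le2|\nabla V|_\infty$. The adjoint is a convolution with the same $r_l,\beta_l,\gamma_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
The outputs $x^{(l)}[0]$ are constant in space, so we may work with $x_l=x^{(l)}[x]-x^{(l)}[0]$ and $\Phi(x)=x_L$. Then $x_l=\sigma_l(T_lx_{l-1})$, where $\sigma_l$ acts on each channel by a non-expansive function vanishing at $0$. These functions are nondecreasing if $\sigma$ is. Mollifying them and subtracting their values at $0$ preserves these properties, and the outputs converge in $L^2$ by dominated convergence. We may thus assume that the $\sigma_l$ are smooth and, by density, that $x\in C_c^\infty$.

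Let $F_l$ be multiplication by the diagonal matrix $\sigma_l'(T_lx_{l-1})$. The derivative of $\Phi$ is $\Phi'(x)=F_LT_L\cdots F_1T_1$. The chain rule gives $Xx_l=F_lT_lXx_{l-1}+F_l[X,T_l]x_{l-1}$. Hence, for every input $x\in C^1_c$,
\begin{equation}\label{eq:defect}
X\Phi(x)-\Phi'(x)Xx=\sum_{l=1}^LF_LT_L\cdots F_{l+1}T_{l+1}F_l\,[X,T_l]x_{l-1}.
\end{equation}
Suppose that \eqref{eq:defect} has norm at most $H|\nabla V|_\infty\|x\|$ for all such $x$ and all $V$. We claim that
\begin{equation}\label{eq:reduce}
\|D_\tau\Phi(x)-\Phi(D_\tau x)\|\le\tfrac32H\eps\|x\|,\qquad\eps=|\nabla\tau|_\infty.
\end{equation}
For $0\le t\le1$, the map $\rho_t=\mathrm{id}-t\tau$ is a diffeomorphism with Jacobian at least $(1-t\eps)^2$. So $\|D_{t\tau}\|\le(1-t\eps)^{-1}$. Put
\[
V_t=\tau\circ\rho_t^{-1},\qquad y_t=x\circ\rho_1\circ\rho_t^{-1}=x\circ(\mathrm{id}-(1-t)V_t).
\]
Then $|\nabla V_t|_\infty\le\frac{\eps}{1-t\eps}$, and consequently $\|y_t\|\le\frac{1-t\eps}{1-\eps}\|x\|$. Since $y_t\circ\rho_t$ does not depend on $t$, we have $\partial_ty_t=V_t\cdot\nabla y_t$. The path $D_{t\tau}\Phi(y_t)$ joins $\Phi(D_\tau x)$ to $D_\tau\Phi(x)$, and its derivative is
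\[
D_{t\tau}\big(\Phi'(y_t)(V_t\cdot\nabla y_t)-V_t\cdot\nabla\Phi(y_t)\big).
\]
Its length is at most $\frac{H\eps}{1-\eps}\|x\|\int_0^1\frac{dt}{1-t\eps}$. The integral is at most $5\log\frac54<\frac98$, which proves \eqref{eq:reduce}.

By Lemma \ref{lem:comm} we may take $H=2\sum_l(\beta_l+\gamma_l)\prod_{k\ne l}\beta_k$. This gives \eqref{eq:equiv}. Finally, $D_\tau x_L-x_L=-\int_0^1\tau\cdot D_{t\tau}\nabla x_L\,dt$ has norm at most $\frac98|\tau|_\infty\|\nabla x_L\|$, and $\|\nabla x_L\|\le\|\nabla T_Lx_{L-1}\|\le r_L^{-1}\gamma_L\|x_{L-1}\|$. This gives \eqref{eq:transl}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:depth}}

In this subsection the Fourier transform of a signal is normalized to be unitary. Let $\E_j$ be averaging over the dyadic squares of side $2^j$. Then
\begin{equation}\label{eq:dyadic}
\|f-\E_jf\|\le C\|\min\{1,2^j|\xi|\}\widehat f\|,\qquad\|\E_jf\|\le C\|(2^j|\xi|)^{-1/3}\widehat f\|.
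\end{equation}
By scaling it suffices to take $j=0$. For the first bound, split $f$ at $|\xi|=1$ and apply Poincar\'e's inequality to the low-frequency part. For the second, a function $\phi$ constant on unit squares satisfies $\|\phi(\cdot+v)-\phi\|^2\le C\min\{1,|v|\}\|\phi\|^2$. Integrating against $|v|^{-8/3}dv$ gives $\||\xi|^{1/3}\widehat\phi\|\le C\|\phi\|$, and the bound follows by duality.

For $2\le l\le L$, put $j(l,s)=j_l+s$ if $s\ge0$, and $j(l,s)=j_{l-1}+s+1$ if $s<0$. The orthogonal projections
\[
\Delta_{l,s}=\E_{j(l,s-1)}-\E_{j(l,s)},\qquad s\in\mathbb Z,
\]
sum to the identity on $L^2$ for each $l$.

\begin{lemma}\label{lem:para}
Let $f_l,h_l$, $2\le l\le L$, be vector-valued $L^2$ functions with $f_l=\E_{j_l}f_l$, and let $f^*=\max_l|f_l|$. Suppose that
\[
\Big(\sum_l\|f_l-\E_{j_l+s}f_l\|^2\Big)^{1/2}\le2^{s/4}P\quad(s\ge1),\qquad
\Big(\sum_l\|\Delta_{l,s}h_l\|^2\Big)^{1/2}\le2^{-|s|/3}Q\quad(s\in\mathbb Z).
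\]
Then $\big\|\max_k|\sum_{l\ge k}f_l\cdot h_l|\big\|_{L^1}\le C(\sqrt n\|f^*\|+P)Q$.
\end{lemma}
\begin{proof}
Write
\[
f_l\cdot h_l=\sum_{s\in\mathbb Z}\E_{j(l,s)}f_l\cdot\Delta_{l,s}h_l+\sum_{s\ge1}(f_l-\E_{j_l+s}f_l)\cdot\Delta_{l,s}h_l.
\]
The $L^1$ norms of the terms in the second sum, added over $l$ and $s$, total at most $\sum_{s\ge1}2^{-s/12}PQ$.

In the first sum, fix $s$ and restrict $l$ to a residue class modulo $n$. The $l$-th term is constant on the squares of level $j(l,s-1)$ and has mean zero on those of level $j(l,s)$. Since $j(l+n,s-1)\ge j(l,s)$, these terms are martingale differences when $l$ decreases. Davis's inequality \cite{davis} bounds the $L^1$ norm of the maximal function of a martingale by $C$ times the $L^1$ norm of its square function. We apply it on each square of the coarsest level involved. The square function is at most $(\sup_j\E_jf^*)(\sum_l|\Delta_{l,s}h_l|^2)^{1/2}$, the sum being over the class, and $\|\sup_j\E_jf^*\|\le2\|f^*\|$ by Doob's inequality. By Cauchy-Schwarz, the $n$ classes together contribute at most $C\sqrt n\|f^*\|2^{-|s|/3}Q$. Now sum over $s$.
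\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depth}]
By \eqref{eq:reduce}, it suffices to bound \eqref{eq:defect} by $Cn^3\Gamma$ when $|\nabla V|_\infty\le1$ and $\|x\|=1$. Take $g$ with $\|g\|=1$, and define the backward pass by $g_L=F_Lg$ and $g_{l-1}=F_{l-1}T_l^*g_l$, with $F_0=0$. We have to bound
\begin{equation}\label{eq:pair}
\sum_{l=1}^L\langle g_l,[X,T_l]x_{l-1}\rangle.
\end{equation}
The term $l=1$ is at most $4\Gamma$ by Lemma \ref{lem:comm}. Set
\[
m_l(\xi)=\min\{1,r_l|\xi|/\Gamma\},\qquad p_l=\|m_l^{1/4}\widehat x_{l-1}\|,\qquad q_l=\|m_l^{1/4}\widehat g_l\|.
\]

\emph{Step 1: $\sum_lp_l^2+\sum_lq_l^2\le Cn^2$.}
Let $\Omega_k=\{|\xi|\ge2\Gamma/r_k\}$ for $k\le L$. For $k>L$ let $\Omega_k=\R^2$ and $T_k=0$, $x_k=0$, $g_k=0$. Let $\Pi_k$ be the Fourier projection onto $\Omega_k$. Then $T_k$ and $T_k^*$ have norm at most $\frac12$ on the range of $\Pi_k$.

Put $\delta_i^2=\|x_{i-1}\|^2-\|x_i\|^2$, so that $\sum_i\delta_i^2=1$. Each coordinate of $x_i(u)$ is the corresponding coordinate of $T_ix_{i-1}(u)$ times some $a\in[0,1]$. Since $(1-a)^2\le1-a^2$, we get $\|x_i-T_ix_{i-1}\|\le\delta_i$. Since $T_i$ is a contraction at each frequency,
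\[
\|\Pi_kx_{i-1}\|^2-\|\Pi_kT_ix_{i-1}\|^2\le\delta_i^2.
\]
Therefore $\|\Pi_kx_{i-1}\|\le\|\Pi_kx_i\|+2\delta_i$ and $\|\Pi_kx_{k-1}\|\le2\delta_k$.

Similarly, put $\eta_i^2=\|g_i\|^2-\|g_{i-1}\|^2$ for $1\le i\le L$, $\eta_{L+1}=\|g_L\|$, and $\eta_i=0$ afterwards. Then $\sum_i\eta_i^2\le2$. As $0\le F_{i-1}\le1$, the same argument gives $\|\Pi_kg_{i-1}\|\le\|\Pi_kg_i\|+\eta_i$ and $\|\Pi_kg_k\|\le2\eta_k$. Thus, for $k\ge l$,
\[
\|\Pi_kx_{l-1}\|\le2\sum_{i=l}^k\delta_i,\qquad\|\Pi_kg_l\|\le3\sum_{i=l}^k\eta_i.
\]
Let $\vartheta=2^{-1/(4n)}$. If $k\ge l$ is the first index with $\xi\in\Omega_k$, then $m_l(\xi)^{1/4}\le2\vartheta^{k-l}$. This is clear for $k=l$, and otherwise $m_l(\xi)\le2r_l/r_{k-1}\le4\cdot2^{-(k-l)/n}$. The sets $\Omega_k$ increase, so
\[
m_l^{1/4}\le2(1-\vartheta)\sum_{k\ge l}\vartheta^{k-l}1_{\Omega_k}.
\]
It follows that $p_l\le4\sum_{i\ge l}\vartheta^{i-l}\delta_i$ and $q_l\le6\sum_{i\ge l}\vartheta^{i-l}\eta_i$. Young's inequality and $(1-\vartheta)^{-1}\le Cn$ complete the step.

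\emph{Step 2: subtracting a paraproduct.}
Let $Z_l=\widehat W^{(l)}(0)$ and $R_l=T_l-Z_l$. We have $|Z_l|\le1$, and by Bernstein's inequality the symbol of $R_l$ has norm at most $\min\{2,r_l|\xi|\}$. Let $d=\operatorname{div}V$ and
\[
G_l=[X,T_l]+dR_l.
\]
Since $X^*=-X-d$ and $[d,T_l^*]=[d,R_l^*]$, we have $G_l^*=[X,T_l^*]+dR_l^*$. By Lemma \ref{lem:comm}, both $\|G_lf\|$ and $\|G_l^*f\|$ are at most $C\min\{\Gamma\|f\|,r_l\|\nabla f\|\}$.

For integers $a\ge0$, let $f^{[a]}$ be the part of $f$ with frequencies in $\{2^{-a-1}<m_l\le2^{-a}\}$. Using the better of the bounds for $G_l$ and $G_l^*$,
\[
|\langle g_l^{[a]},G_lx_{l-1}^{[a']}\rangle|\le C\Gamma2^{-\max\{a,a'\}}\|g_l^{[a]}\|\|x_{l-1}^{[a']}\|\le C\Gamma2^{-(a+a')/4}q_lp_l.
\]
Summing and using Step 1 gives $\sum_l|\langle g_l,G_lx_{l-1}\rangle|\le Cn^2\Gamma$. As $|d|\le2$, it remains to show that
\begin{equation}\label{eq:rest}
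\Big\|\sum_{l=2}^Lg_l\cdot R_lx_{l-1}\Big\|_{L^1}\le Cn^3\Gamma.
\end{equation}

\emph{Step 3: a maximal inequality for the backward pass.}
For $s\ge0$ we have $\min\{1,2^sr_l|\xi|\}\le(2^s\Gamma m_l)^{1/4}$. Also $(r_l|\xi|)^{-1/3}\min\{1,r_l|\xi|\}\le(\Gamma m_l)^{1/4}$. With \eqref{eq:dyadic}, these give, for $s\ge0$,
\begin{equation}\label{eq:three}
\begin{aligned}
\|g_l-\E_{j_l+s}g_l\|&\le C2^{s/4}\Gamma^{1/4}q_l,\\
\|R_l^*g_l\|+2^{s/3}\|\E_{j_l+s}R_l^*g_l\|&\le C\Gamma^{1/4}q_l,\\
\|R_lx_{l-1}\|+2^{s/3}\|\E_{j_l+s}R_lx_{l-1}\|&\le C\Gamma^{1/4}p_l.
\end{aligned}
\end{equation}
Let $\kappa=n\Gamma^{1/4}$, $\bar g_l=\E_{j_l}g_l$ and $g^*=\max_{1\le l\le L}|\bar g_l|$. For $l\ge2$ write $T_l^*g_l=f_l+v_l$, where
\[
f_l=Z_l^*\bar g_l,\qquad v_l=R_l^*g_l+Z_l^*(g_l-\bar g_l).
\]
Then $\|v_l\|\le C\Gamma^{1/4}q_l$, and $\E_jv_l=\E_jR_l^*g_l$ for $j\ge j_l$. Since $|g_{l-1}|\le|T_l^*g_l|$ pointwise and $f_l$ is constant on the squares of level $j_{l-1}$, Jensen's inequality gives
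\[
|\bar g_{l-1}|^2\le|\bar g_l|^2+2f_l\cdot\E_{j_{l-1}}v_l+\E_{j_{l-1}}|v_l|^2.
\]
The functions $h_l=\E_{j_{l-1}}v_l$ satisfy $\Delta_{l,s}h_l=0$ for $s<0$. By \eqref{eq:three} and Step 1, Lemma \ref{lem:para} applies to $f_l,h_l$ with $P,Q\le C\kappa$ and $f^*\le g^*$. Sum the last display over $l\ge k$, take the maximum over $k$, and integrate:
\[
\|g^*\|^2\le1+C\kappa^2+C\sqrt n\,\kappa\|g^*\|.
\]
Since $\|g^*\|$ is finite, $\|g^*\|\le C\sqrt n\,\kappa$.

\emph{Step 4: proof of \eqref{eq:rest}.}
By \eqref{eq:three}, replacing $g_l$ by $\bar g_l$ in \eqref{eq:rest} costs at most $C\kappa^2$. We now apply Lemma \ref{lem:para} to $f_l=\bar g_l$ and $h_l=R_lx_{l-1}$. Again $P\le C\kappa$, and \eqref{eq:three} controls $\Delta_{l,s}h_l$ for $s\ge0$. For $s<0$, by \eqref{eq:dyadic},
\[
\|\Delta_{l,s}h_l\|\le C2^sr_{l-1}\|\nabla x_{l-1}\|\le C2^sr_{l-1}\|\nabla T_{l-1}x_{l-2}\|\le C2^s\Gamma p_{l-1},
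\]
because $r_{l-1}|\xi||\widehat W^{(l-1)}(\xi)|\le\Gamma m_{l-1}(\xi)$. We also have $\|\Delta_{l,s}h_l\|\le C\Gamma^{1/4}p_l$. The geometric mean of these bounds, with weights $\frac13$ and $\frac23$, is at most $C2^{s/3}\Gamma^{1/2}(p_{l-1}+p_l)$. So $Q\le Cn\Gamma^{1/2}$, and the lemma gives the bound $Cn\kappa\cdot n\Gamma^{1/2}=Cn^3\Gamma^{3/4}$. This proves \eqref{eq:rest}, and hence the bound on \eqref{eq:pair}.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:bern} and Lemma \ref{lem:ext}}

We use polar coordinates $(r,\theta)$ for $u$ and $(z,\varphi)$ for $\xi$. For $m\in\mathbb Z$, let $\zeta=\zeta_{m,q}>|m|$ be the $q$-th positive zero of $J_m$, and let
\[
e_{m,q}(u)=\frac{J_m(\zeta r)}{\zeta J_m'(\zeta)}e^{im\theta}1_{r\le1}.
\]
This eigenfunction has eigenvalue $\zeta^2$ and $L^2$ norm $\sqrt\pi/\zeta$. Lommel's integral \cite[\S5.11]{watson} gives
\begin{equation}\label{eq:lommel}
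\widehat e_{m,q}(\xi)=2\pi(-i)^me^{im\varphi}\frac{J_m(z)}{z^2-\zeta^2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bern}]
After rescaling and testing the matrix filter against two complex unit vectors, it suffices to consider a complex combination $w$ of $\psi_1,\dots,\psi_K$ with $|\widehat w|\le1$. Put $\Lambda=\sqrt{\mu_K}$.

We first bound $\|w\|_2$ by the rearrangement argument of Li and Yau \cite{ly}. Let $I=\int|\widehat w|^2$. Among functions with values in $[0,1]$ and integral $I$, the indicator of a centered disk has the least second moment. Together with $\|\nabla w\|_2\le\Lambda\|w\|_2$, this gives
\[
I^2/(2\pi)\le\int|\xi|^2|\widehat w|^2\le\Lambda^2I.
\]
Hence $\|w\|_2^2=I/(4\pi^2)\le\Lambda^2/(2\pi)$. We also use their inequality $\mu_K\ge2K$ for the unit disk.

For $z>|m|$ one has $J_m(z)^2\le\frac2\pi(z^2-m^2)^{-1/2}$ \cite[\S13.74]{watson}. Let $z>\Lambda$ and $s^2=z^2-\Lambda^2$. By \eqref{eq:lommel}, allowing a factor $\sqrt2$ for passing to real bases, each of the orthonormal functions $\psi_k/\sqrt\pi$, $k\le K$, has Fourier transform at most $4\Lambda s^{-5/2}$ in modulus. By Cauchy-Schwarz,
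\[
|\widehat w(\xi)|\le4\Lambda s^{-5/2}\sqrt K\|w\|_2\le\tfrac2{\sqrt\pi}\Lambda^3s^{-5/2}.
\]
If $z^2\le\Lambda^2+\Lambda^{12/5}$, then $z|\widehat w|\le z\le\sqrt2\Lambda^{6/5}$. Otherwise $s\ge\Lambda^{6/5}$ and $z\le\sqrt2s$, so
\[
z|\widehat w|\le\sqrt{8/\pi}\,\Lambda^3s^{-3/2}\le\tfrac74\Lambda^{6/5}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Suppose first that $K$ is large. Let
\[
\Lambda=\lfloor\sqrt{\mu_K}\rfloor,\qquad N=c_0\Lambda^{6/5},\qquad\theta_0=\delta\Lambda/N.
\]
We will fix a small $\delta$, then a small $c_0$, and then let $\Lambda\to\infty$. The constants $C,c,C_1$ in the estimates below do not depend on $\delta$ or $c_0$. We may assume that $N>4\Lambda$, $\theta_0<1$ and $N/\Lambda^2\le\delta^2$.

\emph{Step 1: the filter.}
Let $h_m=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}e^{iN\cos\theta-im\theta}d\theta$. By the Jacobi-Anger expansion,
\[
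S(z,\varphi):=\int_{-\theta_0}^{\theta_0}e^{i(N\cos\theta-z\cos(\theta-\varphi))}d\theta=2\pi\sum_mh_m(-i)^mJ_m(z)e^{im\varphi}.
\]
The phase has the form $|(N,0)-\xi|\cos(\theta-\theta_1)$. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{stein}, applied on the arcs where the first or the second derivative of the cosine is at least $1/\sqrt2$ in modulus, gives
\begin{equation}\label{eq:vdc}
|S|+|\partial_zS|\le C|(N,0)-\xi|^{-1/2}\le C|N-z|^{-1/2}.
\end{equation}
Put $P(\mu)=\mu(1-\mu/\Lambda^2)_+^2$ and $\omega_m=(1-|m|/\Lambda)_+$, and define
\[
w=\sum_m\omega_mh_m\sum_qP(\zeta_{m,q}^2)\,e_{m,q}.
\]
Only eigenvalues strictly below $\mu_K$ occur, so $w$ is a combination of $\psi_1,\dots,\psi_K$.

\emph{Step 2: $\widehat w$ as an angular average of $S$.}
The product formula for $J_m$ \cite[\S15.41]{watson} gives $zJ_m'(z)/J_m(z)=|m|+2z^2\sum_q(z^2-\zeta_{m,q}^2)^{-1}$. With $\chi(z)=(1-z^2/\Lambda^2)_+^2$, it follows that
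\[
J_m(z)\sum_q\frac{P(\zeta_{m,q}^2)}{z^2-\zeta_{m,q}^2}=\alpha_z(m)J_m(z)+\tfrac12z\chi(z)J_m'(z),
\]
where
\[
\alpha_z(m)=\sum_qU_z(\zeta_{m,q}^2)-\tfrac12|m|\chi(z),\qquad U_z(\mu)=\frac{P(\mu)-P(z^2)}{z^2-\mu}.
\]
Let $k_z(t)=\frac1{2\pi}\sum_m\omega_m\alpha_z(m)e^{-imt}$. Let $\mathcal F(t)=\frac1{2\pi}\sum_m\omega_me^{-imt}$ be the Fej\'er kernel, which has $L^1$ norm one. By \eqref{eq:lommel},
\begin{equation}\label{eq:avg}
\widehat w(z,\varphi)=\int_{-\pi}^\pi k_z(t)S(z,\varphi+t)\,dt+\tfrac12z\chi(z)\int_{-\pi}^\pi\mathcal F(t)\,\partial_zS(z,\varphi+t)\,dt.
\end{equation}

We estimate $k_z$. Since $U_z(\mu)=-\int_0^1P'(z^2+s(\mu-z^2))ds$, the supremum and the total variation of $U_z$ on $[0,\infty)$ are at most $C$. If $z\le2\Lambda$, then also $|U_z(\mu)|\le C\Lambda^2/\mu$. If $z>2\Lambda$, then $U_z=P(\mu)/(z^2-\mu)$ is supported in $[0,\Lambda^2]$, and the suprema and total variations of $U_z$ and $z\partial_zU_z$ are at most $C\Lambda^2/z^2$.

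The zeros satisfy $\zeta_{m,q}\ge\zeta_{0,q}\ge cq$, and they interlace: $\zeta_{m,q}<\zeta_{m+1,q}<\zeta_{m,q+1}$ for $m\ge0$ \cite[\S15.22]{watson}. Interlacing bounds the increments in $m$ of $\sum_qU_z(\zeta_{m,q}^2)$ by the total variation of $U_z$. So, with $b_z=\min\{1,\Lambda^2/z^2\}$, the sequence $\omega_m\alpha_z(m)$ is bounded by $C\Lambda b_z$, has increments at most $Cb_z$, and is supported in $|m|<\Lambda$. Parseval's identity gives $\int_{-\pi}^\pi(1+\Lambda^2t^2)|k_z|^2dt\le C\Lambda^3b_z^2$. By Cauchy-Schwarz, and by the same argument for $\partial_zk_z$,
\begin{equation}\label{eq:kernel}
\int_{-\pi}^\pi(1+|\Lambda t|^{1/4})|k_z(t)|\,dt\le C\Lambda b_z,\qquad\|\partial_zk_z\|_1\le C\Lambda^3/z^3\quad(z>2\Lambda).
\end{equation}
The first bound holds for all $z>0$.

\emph{Step 3: the location of the maximum.}
By \eqref{eq:vdc}, \eqref{eq:avg} and \eqref{eq:kernel},
\begin{equation}\label{eq:off}
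|\widehat w(z,\varphi)|\le C_1\Lambda N^{-1/2}\qquad\text{if }|z-N|\ge N/2.
\end{equation}
Since $\zeta_{0,q}\sim\pi q$,
\[
\int k_N=\alpha_N(0)=\sum_q\frac{P(\zeta_{0,q}^2)}{N^2-\zeta_{0,q}^2}\ge c\Lambda^3/N^2.
\]
For $|\theta|\le\theta_0$ we have $N|\cos\theta-\cos(\theta-t)|\le N(\theta_0|t|+t^2)\le|\delta\Lambda t|+|\delta\Lambda t|^2$. Hence $|S(N,t)-2\theta_0|\le4\theta_0|\delta\Lambda t|^{1/4}$. By \eqref{eq:avg} and \eqref{eq:kernel},
\begin{equation}\label{eq:peak}
|\widehat w(N,0)|\ge2\theta_0(c-C\delta^{1/4})\Lambda^3/N^2\ge c\,\theta_0\Lambda^3/N^2,
\end{equation}
once $\delta$ is fixed small enough. The ratio of the bound \eqref{eq:peak} to the bound \eqref{eq:off} is $c\delta c_0^{-5/2}/C_1$. We fix $c_0$ so that it exceeds one. Then $|\widehat w|$ attains its maximum at some $\xi_*$ with $N/2<z_*<3N/2$.

\emph{Step 4: the phase.}
Let $|z-N|<N/2$. In $(\partial_z+i)S$, the integrand carries the factor $1-\cos(\theta-\varphi)$. So $|(\partial_z+i)S|\le C\theta_0^3$ for $|\varphi|\le\theta_0$. For $\theta_0\le|\varphi|\le\pi$, \eqref{eq:vdc} gives the bound $C(N\theta_0)^{-1/2}=C(\delta\Lambda)^{-1/2}$. Since $\theta_0=(\delta/c_0)\Lambda^{-1/5}$, both bounds are $o(\theta_0)$. Now $\chi(z)=0$ and $|S|\le2\theta_0$, so \eqref{eq:avg} and \eqref{eq:kernel} give
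\[
|(\partial_z+i)\widehat w|=o(\theta_0\Lambda^3/N^2)
\]
uniformly. By \eqref{eq:peak}, $\partial_z\widehat w(\xi_*)/\widehat w(\xi_*)=-i+o(1)$. Dividing $w$ by $\widehat w(\xi_*)$ proves the lemma for all $K\ge K_0$, where $K_0$ is absolute.

\emph{Step 5: $3\le K<K_0$.}
Here it is enough to find one filter in the span of $\psi_1,\psi_2,\psi_3$ with $z_*>0$ and $\partial_z\widehat w(\xi_*)\ne0$. By \eqref{eq:lommel} we may take
\[
\widehat w=f_0(z)+a(1+i)f_1(z)\cos\varphi,\qquad f_0=\widehat\psi_1,\quad f_1(z)=\frac{J_1(z)}{\mu_2-z^2},
\]
with $a>0$ small. As $\psi_1\ge0$, the function $|f_0|$ has its unique maximum at $0$. The gradient of $|\widehat w|$ at $0$ is nonzero, so $\max|\widehat w|>f_0(0)$. Any maximizer therefore has $z_*>0$ and $\cos\varphi_*\ne0$, and $z_*\to0$ as $a\to0$. Finally,
\[
\operatorname{Im}\big(\overline{\widehat w}\,\partial_z\widehat w\big)=a\cos\varphi\,(f_0f_1'-f_0'f_1)
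\]
is nonzero at $\xi_*$ for small $a$, because $f_1(0)=0\ne f_1'(0)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:other}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescale so that $j_1=0$, and regard the four real channels as two complex ones, $(y_1,y_2)$. Take $w$ from Lemma \ref{lem:ext} and put $\tilde w(u)=\overline{w(-u)}$. Its Fourier transform is $\overline{\widehat w}$. It lies in the same span, because each $\psi_k$ is real and is even or odd. The input $x$ is $y_1=y_2=e^{i\xi_*\cdot u}1_Q(u)$, where $Q$ is a large square. The $O(\cdot)$ terms below may depend on everything except $Q$.

(a) The linear part of each layer $l<\nu$ is $(y_1,y_2)\mapsto(w*y_1,\tilde w*y_2)$. That of layer $\nu$ is
\[
(y_1,y_2)\mapsto(v,-v),\qquad v=\tfrac12(w*y_1-\tilde w*y_2).
\]
These maps have norm at most one. The inputs are uniformly bounded and $w\in L^1$. So we can choose large biases that keep all pre-activations positive in the layers $l<\nu$, and a bias in layer $\nu$ that cancels the accumulated constant. The four outputs of layer $\nu$ are then nonnegative with sum $|\operatorname{Re}v|+|\operatorname{Im}v|\ge|v|$, where $v$ is computed from the linear parts alone. Each later layer has zero bias and convolves every channel with the rescaled $\psi_1$, normalized to have integral one. These layers have norm one and preserve nonnegativity and integrals.

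Fix a smooth $10\mathbb Z^2$-periodic field $\tau_0$ with $\tau_0(u)=u$ for $|u|\le2$. Let
\[
\tau(u)=\eps'\nu\,\tau_0(u/\nu),\qquad\eps'=c_1\min\{\eps,1/(\nu z_*)\}.
\]
For a small absolute $c_1$, the required bounds on $\tau$ hold. Consider the disks of radius $2\nu$ centered at the points of $10\nu\mathbb Z^2$ that lie well inside $Q$. On each of them, $D_\tau x$ is a plane wave of frequency $(1-\eps')\xi_*$. On the concentric disks of radius $\nu$ we therefore have
\[
|v|=|\operatorname{Im}(f(s)^\nu)|,\qquad f(s)=\widehat w(\xi_*-se),\quad s=\eps'z_*.
\]
Since $|f|\le1=f(0)$, we have $f'(0)=i\kappa$ with $\kappa$ real. The lemma gives $|\kappa|\ge c$, and Bernstein's inequality gives $|\kappa|\le1$ and $|f''|\le1$. Thus $|f(s)-e^{i\kappa s}|\le s^2$, and $|f(s)^\nu-e^{i\nu\kappa s}|\le\nu s^2$. As $\nu s\le c_1$, we get $|v|\ge c\nu s$ if $c_1$ is small.

These disks cover a fixed proportion of $Q$. The integral of $x^{(L)}[D_\tau x]$, summed over channels, is thus at least $c\nu s|Q|-O(|Q|^{1/2})$. For the undeformed input, $v$ vanishes except within distance $\nu$ of $\partial Q$, so the corresponding integral is $O(|Q|^{1/2})$. Both outputs vanish outside a set of area $|Q|+O(|Q|^{1/2})$. By Cauchy-Schwarz, for large $Q$,
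\[
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|\ge c\nu s|Q|^{1/2}\ge c\min\{1,\nu z_*\eps\}\|x\|.
\]

(b) Use $(y_1,y_2)\mapsto(w*y_1,w*y_2)$ in every layer, with large biases, and let $\tau=\min\{t,1/z_*\}e$. On $Q$, away from a boundary strip of fixed width, the two outputs differ by a plane wave of amplitude $|e^{-i\xi_*\cdot\tau}-1|\ge c\min\{1,z_*t\}$. Take $Q$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:other}]
(a) Translation and a fixed dilation reduce the square to $[0,\pi]^2$. In one dimension, let $f=\sum_{p\le k}a_p\sin(pu)1_{[0,\pi]}$ with $|\widehat f|\le1$. Then $|a_p|=\frac2\pi|\int f\sin(pu)\,du|\le\frac2\pi$. For $|\xi|\ge2k$,
\[
|\widehat f(\xi)|\le\sum_{p\le k}\frac{2p|a_p|}{\xi^2-p^2}\le\frac{Ck^2}{\xi^2}.
\]
So $|\xi||\widehat f(\xi)|\le Ck$ for all $\xi$. For a tensor expansion $w$, apply this to $u_1\mapsto\int w(u_1,u_2)e^{-i\xi_2u_2}du_2$, and likewise in the other variable. Matrix filters reduce to scalar ones as before.

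(b) Let $k\ge1$ be the largest integer with $(2k+1)^2<K$. By counting dimensions, some nonzero complex combination $w$ of the bases has $\widehat w=0$ on $\mathbb Z^2\cap[-k,k]^2$. Normalize it so that $\sup|\widehat w|=\widehat w(\xi_*)=1$. By Bernstein's inequality $\widehat w$ is $1$-Lipschitz, so $|\widehat w|\le1/\sqrt2$ on $[-k,k]^2$. Hence $|\xi_*|>k\ge c\sqrt K$. Convolution with $w$ is the required two-channel layer, and the proof of Theorem \ref{thm:lower}(b) applies to it unchanged.
\end{proof}

\end{document}
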